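# LEARNING A BIJECTION FROM RANDOM SETS OF BOUNDED SIZE: THE BEST POSSIBLE CONSTANT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An unknown bijection on $n$ points is to be learnt from i.i.d. random sets and their images. The sets have at most $s\le n/2$ elements, and their distribution may be chosen freely. We shall prove that if $n\to\infty$ and $\ln s/\ln n\to\sigma$, then the least number of observations that succeeds with high probability is

$$
(c(\sigma)+o(1))\,\frac ns\ln n,\qquad c(\sigma)=\inf_{0<\lambda\le 1}\frac{1-\sigma+\lambda\sigma}{2(1-2^{-\lambda})}. \tag{1.1}
$$

The constant equals $1$ up to $\sigma=\ln 2$ and then falls to $1/(2\ln 2)$. When $s=o(n)$, uniformly distributed $s$-sets have the constant $1$. In that range they are therefore asymptotically optimal if and only if $\sigma\le\ln 2$.

The main part of the work is the lower bound, which holds for every distribution, with no assumption of symmetry. It also gives the best possible exponent for the number of points that are still confused with each other at earlier times.

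We shall treat multi-sets with multiplicities below a fixed number $q$ at the same time. The lower bound holds for all $q$, and it is attained when $q$ is a prime power. The last section gives a consequence for maps that are not injective.

## 2. Introducing the design problem

2.1.1. In Section 9.8 of Grenander (1981), the learning of a semantic map is reduced to the estimation of a map $\alpha:X\to Y$ from couples $(x(t),\alpha x(t))$, $t=1,\dots,N$. The set $x(t)\subseteq X$ consists of the productions used in a sentence, and these sets are drawn independently from a measure $P$. A bijection is determined exactly when the sample is *complete*, meaning that any two elements of $X$ are separated by some $x(t)$.

For fixed $n=\#(X)$ and $P$ of full support, Grenander shows that the probability of failure decays like $\mu^N$, where $\mu$ is the largest probability that a given pair is not separated by one observation. He also finds the smallest possible $\mu$. He remarks with some surprise that the uniform measure on $2^X$ calls for $2\log_2n$ observations, twice the counting bound. He leaves open the version in which multiplicities are recorded.

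2.1.2. How much of this loss can be recovered by another choice of $P$? A sentence uses only part of the grammar, so we ask the question under a bound $s$ on the size of the sets.

The number $\mu$ does not settle the matter. A set of size at most $s\le n/2$ separates at most $s(n-s)$ pairs, so the uniform measure on $s$-sets always minimizes $\mu$. We shall see that it does not always minimize the learning time.

2.2.1. Complete samples are the separating systems of Rényi (1961, 1965), who had found the value $2\log_2 n$. Katona (1966) showed that any separating system of sets of size at most $s$ has at least $(n/s)\ln n/\ln(en/s)$ members.

The learning problem has recently reappeared as the labeled coupon collector problem. Tan et al. (2025, 2026) determine the least size of a deterministic sample. Barak-Pelleg and Berend (2025) find the asymptotic expected learning time for uniformly drawn pairs.

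2.2.2. With no bound on the size, it is classical that random linear forms over $\mathbb F_2$ separate $n$ points after $\log_2n+O(1)$ draws on average; compare Carter and Wegman (1979). For $n=2^k$ and $N=k$, the nonzero forms maximize the probability of success among all measures. This is due to Das and Mészáros (2018); see also Alon, Sivashankar and Zhu (2024). Kong et al. (2026) and Gross et al. (2026) prove that the simplex code minimizes the expected time among linear codes with its parameters. These results concern sets of density one half.

2.2.3. For sparse sets with a general distribution, the closest result known to us is Theorem 3.3(iii) in the arXiv version of Falgas-Ravry, Larsson and Markström (2020). It implies that, if all elements are equally likely to occur, merely *covering* $X$ takes at least $(1-\sigma-o(1))(n/s)\ln n$ draws.

A complete sample misses at most one element, so covering is a real obstruction. However, when $\sigma<1$, disjoint blocks cover $X$ with the constant $1-\sigma$. Another argument is thus needed to reach (1.1), which is strictly larger for every $\sigma>0$.

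2.3. Several familiar ideas enter our proof. The transition resembles freezing in the random energy model of Derrida (1981). The construction is analyzed with fractional moments, as in Gallager (1965). The lower bound uses the logarithmic Sobolev inequality of Wu (2000) and the Herbst argument.

The device of applying such an inequality to the increments of a function, in order to profit from small influences, is found in Falik and Samorodnitsky (2007). See Chatterjee (2008) for the wider subject of superconcentration. Here we need a form of this device that loses no constant factor, and Lemma 3 supplies it.

## 3. Formalization through cells

3.1.1. Fix an integer $q\ge2$. An *observation* is a vector $x\in\{0,1,\dots,q-1\}^X$ of multiplicities, with support $[x]=\{i:x_i\ne0\}$. Sets correspond to $q=2$. An *$s$-design* is a probability measure $P$ on the observations with $\#[x]\le s$.

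A collection of observations divides $X$ into *cells*, two elements lying in the same cell if every observation takes the same value on both. Let $K_N$ be the size of the largest cell after $N$ independent draws from $P$.

The bijections consistent with the data are obtained from the true one by permuting elements within cells. The sample is thus complete if and only if $K_N=1$. If $\alpha$ is a uniformly random bijection, no estimator is correct with probability greater than $E[1/K_N!]$.

3.1.2. Put $\kappa=1-1/q$. All asymptotic statements refer to $n\to\infty$ with $q$ fixed and

$$
1\le s\le\kappa n,\qquad \frac{\ln s}{\ln n}\to\sigma\in[0,1],\qquad N=(\tau+o(1))\frac ns\ln n, \tag{3.1}
$$

where $\tau>0$ is fixed. The design may depend on $n$ in any way. "With high probability" means with probability tending to one.

3.2. With $h(z)=z\ln z-z+1$, introduce

$$
g(\lambda)=\frac{1-q^{-\lambda}}{\kappa},\qquad I(\lambda)=\frac{h(q^{-\lambda})}{\kappa}=g(\lambda)-\lambda g'(\lambda),\qquad \gamma=g'(0)=\frac{\ln q}{\kappa}. \tag{3.2}
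$$

The function $g$ is increasing and concave, with $g(0)=0$ and $g(1)=1$. Hence $\lambda\le g(\lambda)\le\min(1,\gamma\lambda)$ on $[0,1]$. The function $I$ increases strictly from $I(0)=0$. We shall often use the inequality $0\le h(z)\le(z-1)^2$, valid for $z>0$.

The answers will be expressed by

$$
c(\sigma)=\inf_{0<\lambda\le1}\frac{1-\sigma+\lambda\sigma}{g(\lambda)},\qquad
L(\tau)=\sup_{0<\lambda\le1}\frac{\tau g(\lambda)-(1-\lambda)(1-\sigma)}{\lambda}. \tag{3.3}
$$

**Lemma 1.** (a) *If $\tau<c(\sigma)$ then $L(\tau)<1$.*

(b) *We have $c(\sigma)\le1$, with equality if and only if $\sigma\le\sigma_q$, where $\sigma_q=(\ln q)/(q-1)$. Also $c(1)=1/\gamma$.*

(c) *If $\sigma=1$ then $L(\tau)=\gamma\tau$. If $\sigma<1$, let $\lambda(u)$ be the largest $\lambda\in(0,1]$ with $uI(\lambda)\le1-\sigma$. Then*

$$
L(\tau)=\int_0^\tau\frac{g(\lambda(u))}{\lambda(u)}\,du. \tag{3.4}
$$

**Proof:** Since $1-\sigma+\lambda\sigma=\lambda+(1-\lambda)(1-\sigma)$, we have $L(c(\sigma))\le1$. The function $L$ is a supremum of affine functions with slopes at least one, and (a) follows.

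Taking $\lambda=1$ gives $c(\sigma)\le 1$. Equality means that $g(\lambda)\le1-\sigma(1-\lambda)$ on $(0,1]$. By concavity this holds exactly when $\sigma\le g'(1)=\sigma_q$. The two statements about $\sigma=1$ follow from $\sup g(\lambda)/\lambda=\gamma$.

Now let $\sigma<1$. The quotient defining $L(u)$ has $\lambda$-derivative $(1-\sigma-uI(\lambda))/\lambda^2$, so it is largest at $\lambda(u)$. Therefore $g(\lambda(u))/\lambda(u)$ is a subgradient of the convex Lipschitz function $L$ at $u$. Since $L(0)=0$, we get (3.4). Q.E.D.

TABLE 3.1. THE CONSTANT FOR SETS, TO TWO DECIMALS

| $\sigma$ | $\le\ln2$ | 0.8 | 0.9 | 0.95 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| $c(\sigma)$ | 1 | 0.99 | 0.94 | 0.89 | 0.80 | 0.72 |

## 4. A smooth measure of ambiguity

4.1. In this section and the next we consider an $s$-design on a set of $m$ elements, and a number $p>0$ such that

$$
P(x_i\neq0)\le p\quad\text{for all } i. \tag{4.1}
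$$

Let the observations arrive at the times of a Poisson process of rate one, and let $\omega_t$ be the set of observations received by time $t$. This is a finite Markov chain. For a function $G$ of its state, write $G^x(\omega)=G(\omega\cup\{x\})$.

We shall use the Poincaré inequality for Poisson processes and the inequality of Wu (2000). With all functions evaluated at $\omega_t$, they state that

$$
\operatorname{Var}G\le t\sum_xP(x)\,E(G^x-G)^2, \tag{4.2}
$$

$$
\operatorname{Ent}G\le t\sum_xP(x)\,E\big[G\,h(G^x/G)\big]\qquad(G>0). \tag{4.3}
$$

Here $\operatorname{Ent}G=E[G\ln(G/EG)]$.

4.2. Fix an integer $r\geq2$, and give the elements positive weights $a_i$ with $\prod a_i=1$. Write $a(A)=\sum_{i\in A}a_i$. In place of the largest cell we study

$$
Z(\omega)=\Big(\sum_{A}a(A)^r\Big)^{1/r}, \tag{4.4}
$$

where $A$ runs over the cells of $\omega$. If $A_i$ is the cell containing $i$, the numbers

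$$
\pi_i=\frac{\partial\ln Z}{\partial\ln a_i}=\frac{a_i\,a(A_i)^{r-1}}{Z^r} \tag{4.5}
$$

form a probability vector, depending on $\omega$. Put $\pi(x)=\sum_{i\in[x]}\pi_i$. By (4.1), in every state,

$$
\sum_xP(x)\pi(x)\le p. \tag{4.6}
$$

**Lemma 2.** *Let $0<\lambda\le1$ and $\phi(x)=(Z^x/Z)^\lambda$. In every state,*

$$
q^{-1}\le\phi(x)\le1,\qquad \pi_i^x\le q^r\pi_i, \tag{4.7}
$$

$$
1-\phi(x)\le g(\lambda)\pi(x),\qquad h(\phi(x))\le I(\lambda)\pi(x). \tag{4.8}
$$

**Proof:** Splitting a cell cannot increase $Z$. The observation $x$ splits a cell $A$ into at most $q$ parts. The part on which $x$ vanishes has relative weight $1-u_A$, where $u_A=a(A\cap[x])/a(A)$.

The mean of the $u_A$ under the probabilities $a(A)^r/Z^r$ is $\pi(x)$. Keeping only the heaviest part of each cell and using Jensen's inequality, we find

$$
(Z^x/Z)^r\ \ge\ \sum_A\frac{a(A)^r}{Z^r}\max(1-u_A,q^{-1})^r\ \ge\ \max(1-\pi(x),q^{-1})^r .
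$$

Together with (4.5) this gives (4.7). It also gives $\phi(x)\ge(1-u)^\lambda$ for $u=\min(\pi(x),\kappa)$.

The two functions $1-(1-u)^\lambda$ and $h((1-u)^\lambda)$ vanish at $u=0$. They are convex on $[0,\kappa]$, since their derivatives

$$
\lambda(1-u)^{\lambda-1},\qquad \lambda^2(1-u)^{\lambda-1}\ln\frac1{1-u}
$$

are nondecreasing. They therefore lie below their chords, which are $g(\lambda)u$ and $I(\lambda)u$. Since $h$ decreases on $(0,1]$, (4.8) follows. Q.E.D.

4.3. Introduce

$$
F(T,\lambda,a)=\frac1\lambda\ln E\,Z(\omega_T)^\lambda,\qquad \psi(T,\lambda)=\min_aF(T,\lambda,a). \tag{4.9}
$$

We have $F\ge\ln\max a_i$ for all $a$, and $F\le\ln m$ for $a\equiv1$. The minimum is thus attained in the compact set where $\prod a_i=1$ and $\max a_i\le m$. By the inequality between arithmetic and geometric means,

$$
\psi(0,\lambda)=\ln m. \tag{4.10}
$$

From (4.6) and (4.8),

$$
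\frac d{dT}EZ^\lambda=-E\Big[Z^\lambda\sum_xP(x)(1-\phi(x))\Big]\ge-p\,g(\lambda)\,EZ^\lambda .
$$

This holds for every $a$, so that

$$
\psi(T',\lambda)\ge\psi(T,\lambda)-(T'-T)\,p\,\frac{g(\lambda)}\lambda,\qquad T'\ge T. \tag{4.11}
$$

4.4. Let $f=Z^\lambda/EZ(\omega_T)^\lambda$. Differentiation gives

$$
\frac{\partial F}{\partial\lambda}=\frac{E[f\ln f]}{\lambda^2},\qquad \frac{\partial F}{\partial\ln a_i}=E[f\pi_i]. \tag{4.12}
$$

In particular $F$ and $\psi$ are nondecreasing in $\lambda$. At a minimizing $a$ the numbers $E[f\pi_i]$ are all equal, by Lagrange's rule, and they add up to one. Hence, for every observation $y$ of positive probability,

$$
E[f\pi(y)]=\frac{\#[y]}m\le e^{-\ell},\qquad\text{where }\ell=\ln\frac ms. \tag{4.13}
$$

This is the purpose of the weights. They provide (4.13) for designs that have no symmetry.

## 5. An entropy inequality

5.1. The loss in (4.11) is least when $\lambda=1$. The typical size of $Z$, on the other hand, is described by $\lambda$ near zero. We shall show that $\lambda$ can be lowered at bounded cost, as long as $TpI(\lambda)$ stays below $\ell$ by a margin proportional to $Tp$.

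**Lemma 3.** *Let $T>0$, $w=Tp$, $0<\lambda\le1$ and $\eta>0$. Assume that*

$$
\Delta=\ell-(1+2\eta)\,w\,I(\lambda)>0. \tag{5.1}
$$

*If $a$ minimizes $F(T,\lambda,\cdot)$, then*

$$
E[f\ln f]\le\frac{Cw}\Delta, \tag{5.2}
$$

*where $C=4+2C_0$ and $C_0=\eta^{-1}+(1+q^{r+1})^2$.*

**Proof:** The zero observation changes no cell, so all sums below may be taken over nonzero observations of positive probability. If there are none, $f=1$ and there is nothing to prove.

*First step: interpolation.* For a function $G$ of the state and $0\le t\le T$, put $G_t(\omega)=E\,G(\omega\cup\omega'_{T-t})$, where $\omega'$ is an independent copy of the chain. Then $(G^x)_t=(G_t)^x$ and

$$
\partial_tG_t=-\sum_xP(x)(G_t^x-G_t).
$$

Inside expectations, functions with subscript $t$ are evaluated at $\omega_t$. For a smooth $\Phi$, and with $G$ possibly vector valued, it follows that

$$
\frac d{dt}E\,\Phi(G_t)=\sum_xP(x)\,E\big[\Phi(G_t^x)-\Phi(G_t)-\nabla\Phi(G_t)\cdot(G_t^x-G_t)\big]. \tag{5.3}
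$$

Define

$$
\phi_t(x)=\frac{f_t^x}{f_t}=\frac{(f\phi(x))_t}{f_t},\qquad v_t(y)=\frac{(f\pi(y))_t}{f_t}\in(0,1].
$$

The operation $G\mapsto(fG)_t/f_t$ is an average. Jensen's inequality therefore turns (4.6) and (4.8) into the pointwise bounds

$$
0\le1-\phi_t(x)\le v_t(x),\qquad T\sum_xP(x)v_t(x)\le w,\qquad T\sum_xP(x)h(\phi_t(x))\le wI(\lambda). \tag{5.4}
$$

By (4.7) we have $f^x\pi^x(y)\le q^rf\pi(y)$ and $f_t^x\ge f_t/q$, whence

$$
v_t^x(y)\le q^{r+1}v_t(y). \tag{5.5}
$$

Put

$$
V(t)=T\sum_yP(y)\,E[f_t\,v_t(y)^2].
$$

Since $Ef_t=1$, (5.4) shows that $0<V(t)\le w$. Apply (5.3) to $f$ with $\Phi(z)=z\ln z$. As $f_0(\emptyset)=1$ and $h(\phi_t(x))\le v_t(x)^2$, we obtain

$$
E[f\ln f]=\int_0^T\sum_xP(x)E[f_t\,h(\phi_t(x))]\,dt\le\frac1T\int_0^TV(t)\,dt. \tag{5.6}
$$

Apply (5.3) also to the pair $(f,f\pi(y))$ with $\Phi(z_1,z_2)=z_2^2/z_1$. This gives

$$
V'(t)=T\sum_{x,y}P(x)P(y)\,E\big[f_t\,\phi_t(x)\,(v_t^x(y)-v_t(y))^2\big]\ge0. \tag{5.7}
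$$

We now fix $t$, put $D_y=f_tv_t(y)^2$, and estimate

$$
S=T\sum_yP(y)\operatorname{Ent}D_y
$$

from both sides.

*Second step: the upper estimate.* Abbreviate $\phi=\phi_t(x)$, $v=v_t(y)$ and $\tilde v=v_t^x(y)$. Expanding the logarithm, we have the identity

$$
\frac{D_y\,h(D_y^x/D_y)}{f_t}=v^2h(\phi)+\phi\ln\phi\,(\tilde v^2-v^2)+\phi\,v^2h(\tilde v^2/v^2). \tag{5.8}
$$

By $h(z)\le(z-1)^2$ and (5.5), the last term is at most $(1+q^{r+1})^2\phi\,(\tilde v-v)^2$.

The middle term is positive only if $\tilde v<v$. It is therefore at most

$$
2v\,|\tilde v-v|\,\phi\,|\ln\phi|\le\eta\,v^2\phi\ln^2\phi+\eta^{-1}\phi\,(\tilde v-v)^2 .
$$

Writing $\phi=e^{-z}$ with $z\ge0$, we see that $h(\phi)=e^{-z}(e^z-1-z)\ge\frac12\phi\ln^2\phi$. The right side of (5.8) is thus at most

$$
(1+2\eta)\,v^2h(\phi)+C_0\,\phi\,(\tilde v-v)^2 .
$$

Insert this in (4.3) and replace the factor $t$ there by $T$. Summing over $y$ with the help of (5.4) and (5.7), we get

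$$
S\le(1+2\eta)\,wI(\lambda)\,V(t)+C_0\,T\,V'(t). \tag{5.9}
$$

*Third step: the lower estimate.* By (4.13),

$$
ED_y\le E[f_tv_t(y)]=E[f\pi(y)]\le e^{-\ell}.
$$

For a function $G$ of $y$ and $\omega_t$, introduce the probability average

$$
\langle G\rangle=\frac T{V(t)}\sum_yP(y)\,E[D_yG].
$$

Then

$$
S\ge V(t)\big(\ell+\langle\ln v\rangle+\langle\ln(f_tv)\rangle\big).
$$

The middle inequality in (5.4) shows that $\langle1/v\rangle$ and $\langle1/(f_tv)\rangle$ are both at most $w/V(t)$. Jensen's inequality now gives

$$
S\ge V(t)\Big(\ell-2\ln\frac w{V(t)}\Big). \tag{5.10}
$$

*Fourth step: integration.* Comparing (5.9) with (5.10), we have

$$
V\Big(\Delta-2\ln\frac wV\Big)\le C_0TV'.
$$

If $V\ge we^{-\Delta/4}$, the left side is at least $V\Delta/2$. Since $V'\ge 0$, in all cases

$$
V\le we^{-\Delta/4}+\frac{2C_0T}\Delta V'.
$$

Substitute this in (5.6). With $V(T)\le w$ and $e^{-\Delta/4}\le4/\Delta$, we arrive at (5.2). Q.E.D.

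5.2. The consequence that we need is the following.

**Lemma 4.** *Under the assumption (5.1), and for $0<\lambda_0\le\lambda$,*

$$
\psi(T,\lambda_0)\ge\psi(T,\lambda)-\frac{Cw}{\lambda_0\Delta}. \tag{5.11}
$$

**Proof:** The function $\psi(T,\cdot)$ is the minimum of a smooth function over a fixed compact set of weights, so it is Lipschitz on $[\lambda_0,\lambda]$. Let $u$ be an interior point at which it is differentiable, and let $a$ be a minimizer for $u$.

The difference $F(T,\cdot,a)-\psi(T,\cdot)$ is nonnegative and vanishes at $u$, so the two derivatives agree there. Since $I(u)\le I(\lambda)$, Lemma 3 and (4.12) bound them by $Cw/(\Delta u^2)$. Integration over $u$ gives (5.11). Q.E.D.

## 6. The lower bound

6.1. We return to an arbitrary design on $X$.

**Theorem 1.** *Let $q\ge2$ be fixed and assume (3.1). For every sequence of $s$-designs and every $\delta>0$, with high probability*

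$$
K_N\ge n^{1-L(\tau)-\delta}. \tag{6.1}
$$

*In particular, if $\tau<c(\sigma)$, the probability that the sample is complete tends to zero.*

**Proof:** Put $p=(1+1/\ln n)s/n$. The probabilities $P(x_i\ne0)$ add up to at most $s$, so the number $m$ of elements satisfying (4.1) is at least $n/(1+\ln n)$. Restrict all observations to these elements. This can only make the largest cell smaller.

Take $T=N+N^{2/3}$. Since $N\to\infty$, with high probability at least $N$ observations have arrived by time $T$. It is therefore enough to prove (6.1) for the largest cell of $\omega_T$. We have

$$
\ln m=(1+o(1))\ln n,\qquad w=Tp=(\tau+o(1))\ln n,\qquad \ell=(1-\sigma+o(1))\ln n .
$$

We claim that for fixed $r$ and fixed $\lambda_*\in(0,1]$,

$$
\liminf_{n\to\infty}\frac{\psi(T,\lambda_*)}{\ln n}\ge1-L(\tau). \tag{6.2}
$$

If $\sigma=1$, this follows from (4.10), (4.11) and $g(\lambda_*)/\lambda_*\le\gamma$.

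If $\sigma<1$, fix an integer $J\ge2$ and put $T_j=jT/J$. With $\lambda(\cdot)$ as in Lemma 1, let

$$
\lambda_j=\Big(1-\frac1J\Big)\lambda\Big(\frac{j\tau}J\Big),\quad 1\le j\le J,\qquad \lambda_{J+1}=\min(\lambda_J,\lambda_*).
$$

This sequence is nonincreasing. Since $I$ increases strictly, there is a fixed $\eta>0$ such that

$$
(1+2\eta)\frac{j\tau}J\,I(\lambda_j)<1-\sigma,\qquad 1\le j\le J .
$$

For large $n$, the number $\Delta$ belonging to $(T_j,\lambda_j)$ is then at least a positive constant times $\ln n$.

Use (4.11) with $\lambda_j$ on the interval $[T_{j-1},T_j]$. At time $T_j$ use Lemma 4 to pass from $\lambda_j$ to $\lambda_{j+1}$. Each of these $J$ passages costs $O(1)$. Starting from (4.10), we get

$$
\psi(T,\lambda_*)\ge\psi(T,\lambda_{J+1})\ge\ln m-\frac wJ\sum_{j=1}^J\frac{g(\lambda_j)}{\lambda_j}-O(1).
$$

Divide by $\ln n$, let $n\to\infty$, and then let $J\to\infty$. The function $g(\lambda)/\lambda$ is uniformly continuous on $(0,1]$, and $\lambda(\cdot)$ is monotone. The Riemann sums therefore converge to the integral (3.4), which proves (6.2).

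It remains to pass from moments to probabilities. Take $a\equiv1$. By (4.8),

$$
h(\phi(x))\le(1-\phi(x))^2\le\gamma^2\lambda^2\pi(x).
$$

Hence (4.3) and (4.6) give $E[f\ln f]\le\gamma^2\lambda^2w$ for every $\lambda\in(0,1]$. Integrating the first formula in (4.12) from $0$ to $\lambda_*$, we find

$$
E\ln Z\ge F(T,\lambda_*,1)-\gamma^2\lambda_*w\ge\psi(T,\lambda_*)-\gamma^2\lambda_*w. \tag{6.3}
$$

Divide the first inequality in (4.8) by $\lambda$ and let $\lambda\to0$. This gives $0\le\ln Z-\ln Z^x\le\gamma\pi(x)$. By (4.2), $\operatorname{Var}\ln Z\le\gamma^2w=O(\ln n)$, so $(\ln Z-E\ln Z)/\ln n$ tends to zero in probability.

Finally, the largest cell has at least $Z\,n^{-1/r}$ elements. Choose $r$ and $\lambda_*$ with $1/r+\gamma^2\lambda_*\tau<\delta$. Then (6.2) and (6.3) give (6.1). The last assertion follows from Lemma 1(a). Q.E.D.

## 7. Two special designs

7.1. The *uniform design* draws an $s$-subset of $X$ uniformly and gives its elements multiplicity one.

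**Lemma 5.** *Assume (3.1) and $s=o(n)$. Under the uniform design, with high probability the sample is complete if $\tau>1$ and incomplete if $\tau<1$.*

**Proof:** The expected number of pairs that are not separated is

$$
\binom n2\Big(1-\frac{2s(n-s)}{n(n-1)}\Big)^N=n^{2-2\tau+o(1)},
$$

which tends to zero if $\tau>1$.

The elements that have never appeared lie in one cell. Their number has mean $n(1-s/n)^N=n^{1-\tau+o(1)}$. The corresponding indicators are pairwise negatively correlated, so the variance is at most the mean. Chebyshev's inequality settles the case $\tau<1$. Q.E.D.

7.2. Now let $q$ be a prime power and $\sigma>0$. Identify $\{0,\dots,q-1\}$ with the field $\mathbb F_q$, zero corresponding to zero. For large $n$, define $k\ge1$ by $q^k\le s/\ln n<q^{k+1}$, and put

$$
B=\lceil n/q^k\rceil,\qquad b=\lfloor s/(\kappa q^k)\rfloor,\qquad\theta=b/B .
$$

Since $s\le\kappa n$, we have $b\le B$. Moreover $b$ is of order $\ln n$, and

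$$
q^k=n^{\sigma+o(1)},\qquad B=n^{1-\sigma+o(1)},\qquad N\theta=\Big(\frac\tau\kappa+o(1)\Big)\ln n. \tag{7.1}
$$

Regard $X$ as a subset of $\{1,\dots,B\}\times\mathbb F_q^k$, a union of $B$ *blocks*. It is enough to define and analyze the design on this larger set.

An *affine observation* is formed from three independent uniform choices: a $b$-subset $R$ of the blocks, a nonzero linear form $\xi$ on $\mathbb F_q^k$, and an element $\zeta\in\mathbb F_q$. Put

$$
x_{(j,z)}=\begin{cases}\xi(z)+\zeta,&j\in R,\\0,&j\notin R.\end{cases} \tag{7.2}
$$

The blocks in $R$ are called *active*. The support has $b\kappa q^k\le s$ elements.

If $\sigma<1$, the *block design* uses only affine observations. If $\sigma=1$, then with probability $\varepsilon_n=\sqrt{\ln B/\ln n}$, which tends to zero, it uses instead the indicator of $\lfloor b/2\rfloor$ whole blocks, chosen uniformly. This support also has at most $s$ elements, because $\kappa\ge1/2$. No block is counted as active in such an observation.

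**Theorem 2.** *Let $q$ be a prime power and assume (3.1). Use the uniform design if $\sigma=0$ and the block design if $\sigma>0$. Then for every $\tau>0$,*

$$
\frac{\ln K_N}{\ln n}\to\max(0,1-L(\tau))\quad\text{in probability.} \tag{7.3}
$$

*If $\tau>c(\sigma)$, the sample is complete with high probability.*

**Proof:** In view of Theorem 1, only the upper bound in (7.3) and the completeness have to be shown.

Suppose that $\sigma=0$. Lemma 1(c) gives $\max(0,1-L(\tau))=\max(0,1-\tau)$, because $I(1)<1$. The cell of unseen elements has mean size $n^{1-\tau+o(1)}$, and every other cell has at most $s=n^{o(1)}$ elements. Markov's inequality and Lemma 5 finish this case.

Let $\sigma>0$ and fix $\lambda\in(0,1]$. Put

$$
\beta(\lambda)=1-\sigma+\lambda\sigma-\tau g(\lambda),\qquad\text{so that}\qquad\inf_{0<\lambda\le 1}\frac{\beta(\lambda)}\lambda=1-L(\tau).
$$

Let $H_j$ be the number of observations in which block $j$ is active. It is binomial with success probability $(1-o(1))\theta$. By (7.1),

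$$
E\,q^{-\lambda H_j}\le\exp\big(-(1-o(1))N\theta(1-q^{-\lambda})\big)=n^{-\tau g(\lambda)+o(1)}.
$$

Let $U_j$ be the number of nonzero $z$ at which the $H_j$ corresponding forms $\xi$ all vanish. Let $W_j$ be the number of $z$ at which the corresponding functions $\xi+\zeta$ all vanish. Given which blocks are active in each observation, both numbers have expectation at most $q^{k-H_j}$. Jensen's inequality gives

$$
E\sum_j(U_j^\lambda+W_j^\lambda)\le2Bq^{k\lambda}\,n^{-\tau g(\lambda)+o(1)}=n^{\beta(\lambda)+o(1)}. \tag{7.4}
$$

Any cell meets block $j$ in at most $1+U_j$ points. A cell on which some observation is nonzero meets at most $b$ blocks. The cell on which all observations vanish has at most $\sum W_j$ points. Hence

$$
K_N^\lambda\le b^\lambda\Big(1+\sum_jU_j^\lambda\Big)+\sum_jW_j^\lambda .
$$

By (7.4) and Markov's inequality, for each $\delta>0$ we have $K_N\le n^{\max(0,\beta(\lambda)/\lambda)+\delta}$ with high probability. As $\lambda$ was arbitrary, (7.3) follows.

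Now let $\tau>c(\sigma)$ and choose $\lambda$ with $\beta(\lambda)<0$. By (7.4), with high probability all $U_j$ vanish, so that points of the same block are separated. We turn to points in different blocks $j$ and $j'$.

First, let $\sigma<1$, so that $\theta\to0$. Let $H$ count the observations in which $j$ is active and $j'$ is not, and let $H'$ count those in which $j'$ is active and $j$ is not. If $(j,z)$ and $(j',z')$ lie in one cell, then $z$ is a common zero of the former $H$ affine functions and $z'$ is a common zero of the latter $H'$.

Given the active blocks, these two families of functions are independent. The conditional probability that such $z,z'$ exist is therefore at most

$$
\min(1,q^{k-H})\min(1,q^{k-H'})\le q^{\lambda(2k-H-H')}.
$$

The sum $H+H'$ is binomial with success probability at least $2\theta(1-\theta)$. Taking expectations and summing over pairs of blocks, we get the bound $n^{2\beta(\lambda)+o(1)}$, which tends to zero.

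Second, let $\sigma=1$. For large $n$, an observation made of whole blocks contains exactly one of $j,j'$ with probability at least $\lfloor b/2\rfloor/B\ge\theta/3$. The probability that some two blocks are never separated in this way is at most $B^2\exp(-\varepsilon_nN\theta/3)$. This tends to zero, since $\varepsilon_nN\theta$ is of order $\sqrt{\ln B\ln n}$, while $B\to\infty$ and $\ln B=o(\ln n)$. Q.E.D.

7.3. Theorems 1 and 2, with Lemmas 1 and 5, give the solution of the design problem.

**Theorem 3.** *Let $q$ be a fixed prime power, $1\le s\le\kappa n$ and $\ln s/\ln n\to\sigma$. For any fixed $\varepsilon\in(0,1)$, the least $N$ for which some $s$-design gives a complete sample with probability at least $1-\varepsilon$ is*

$$
(c(\sigma)+o(1))\,\frac ns\ln n .
$$

*If $s=o(n)$, the uniform design attains this value if and only if $\sigma\le(\ln q)/(q-1)$.*

For $q=2$ this is (1.1).

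**Remark 1.** The least expected learning time has the same asymptotic value. The lower bound is contained in Theorem 1. For the upper bound, divide the observations into independent batches of length $N$ with $\tau>c(\sigma)$, and wait for a complete batch.

**Remark 2.** If $\sigma\le(\ln q)/(q-1)$, recording multiplicities below $q$ gives no first order gain, since the uniform design reaches the lower bound without them. This holds for every integer $q\ge2$.

## 8. Learning maps that are not injective

8.1. Return to sets, $q=2$, and allow several productions to have the same meaning. In Section 9.9 of Grenander (1981) it is suggested that the intersection algorithm should remain reasonably good in this situation. Only the sets that contain $i$ can now be used in the intersection, so the estimate of $\alpha(i)$ is

$$
\hat\alpha(i)=\bigcap_{t:\ i\in x(t)}\alpha x(t). \tag{8.1}
$$

**Theorem 4.** *Assume (3.1) with $q=2$. Let $\alpha_0:X\to Y$ take no value more than $\nu$ times, where $\nu s=o(n)$. Let $\alpha=\alpha_0\circ\rho$ for a permutation $\rho$ of $X$.*

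(a) *If $\tau>1$ and the design is uniform, then for any $\rho$, with high probability $\hat\alpha(i)=\{\alpha(i)\}$ for all $i$.*

(b) *If $\tau<c(\sigma)$ and $\rho$ is uniformly random and independent of the sets, then for every $s$-design and every estimator the probability of finding $\alpha$ tends to zero, even if $\alpha_0$ is known.*

*For $\sigma\le\ln2$, the uniform design with the estimate (8.1) is thus optimal to first order among all $s$-designs and estimators.*

**Proof:** (a) Choose $z\in(0,1)$ and $\delta>0$ with $(1-z)\tau+\delta\ln z>1$. The number $H_i$ of sets containing $i$ satisfies

$$
\Pr(H_i<\delta\ln n)\le z^{-\delta\ln n}\,Ez^{H_i}\le z^{-\delta\ln n}e^{-(1-z)Ns/n}=o(1/n).
$$

The true value always belongs to (8.1). Given $i\in x(t)$, a specified wrong value belongs to $\alpha x(t)$ with probability at most $\nu(s-1)/(n-1)\le\nu s/n$. At most $n$ values occur. The probability of an error is therefore at most $o(1)+n^2(\nu s/n)^{\delta\ln n}$, which tends to zero.

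(b) Fix an integer $d$. By Theorem 1, with high probability some cell has at least $d$ elements. Select $d$ of them by a rule that depends on the sets alone. Their values under $\alpha$ are distinct with probability at least $1-d^2\nu/n=1-o(1)$.

When the values are distinct, permuting them produces $d!$ different and equally likely maps, all giving the same data. Any estimator is therefore correct with probability at most $1/d!+o(1)$. Since $d$ was arbitrary, the assertion follows. Q.E.D.

8.2. Some questions remain. All our results are of first order. For $\sigma>\sigma_q$ we have matched the lower bound only when $q$ is a prime power. For maps that are not injective and $\sigma>\ln2$, Theorem 4 leaves the best constant between $c(\sigma)$ and $1$.

The lower bound applies to any measure induced by a grammar, provided that each sentence uses at most $s$ different productions and the learner sees only the sets. We have not studied which grammars can attain it.
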